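\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spr}{sp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nabs}{N_{\mathrm{abs}}}
\newcommand{\Nrel}{N_{\mathrm{rel}}}
\newcommand{\Nratio}{N_{\mathrm{ratio}}}

\title{On Approximate Generalized KKT Points and\\ Nearly Regular Induced Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A characteristic vector is a generalized Karush-Kuhn-Tucker (KKT) point of the Motzkin-Straus program exactly when its support induces a regular subgraph. We ask how large a subgraph can be guaranteed when these conditions need only hold approximately. For induced subgraphs of an $n$-node graph whose degrees agree up to a factor $1+\eps$, Alon, Krivelevich and Sudakov showed in 2008 that the answer lies between $n^{\Omega(\eps^2/\ln(1/\eps))}$ and $O(n/\ln n)$. We prove that it is $\Theta(n/\ln n)$ for every fixed $\eps>0$. For two related tolerances we determine the leading constant as well. If the degrees may differ by $\theta\le 1$ times their average, the answer is $(2+o(1))\theta n/\ln n$. If they may differ by $k$, where $n^{1/3}\ll k\ll n$, it is $(1+o(1))\sqrt{2kn}$. These results follow from a general theorem stating that every standard quadratic program has an approximate generalized KKT point with uniformly small coordinates. Its proof adds a threshold to the replicator dynamics and uses Brouwer's theorem to select a trajectory along which all coordinates have the same peak value.
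\end{abstract}

\section{Introduction}\label{sec:intro}

Motzkin and Straus \cite{MS} proved in 1965 that the clique number of a graph $G$ with adjacency matrix $A$ is determined by the maximum of $x^\top Ax$ on the standard simplex $\Delta_n$. Their program is the case $c=0$ of the family
\begin{equation}\label{eq:program}
\max_{x\in\Delta_n}\ f_c(x)=x^\top(A+cI)x,
\end{equation}
which was studied in \cite{Bomze,BBPR} as a means of finding cliques with the replicator dynamics. That application concerns local maxima. Beretta, Torcinovich and Pelillo \cite{BTP} proposed to look instead at all the generalized KKT points of Program~\eqref{eq:program}, which are the stationary points of the dynamics, and asked what they reveal about $G$. The basic example is that the characteristic vector of a set $S$ is such a point if and only if the induced subgraph $G[S]$ is regular \cite{Bomze,BTP}.

Regular induced subgraphs have a history of their own. Erd\H{o}s, Fajtlowicz and Staton asked how large a one must occur in every graph with $n$ nodes, see \cite{Erdos}. Ramsey's theorem gives $\Omega(\ln n)$ nodes, and Dyson and McKay \cite{DM} recently showed that no more than $O(\sqrt n)$ can be guaranteed. Alon, Krivelevich and Sudakov \cite{AKS} introduced the approximate problem, in which the maximum degree may exceed the minimum degree by a given ratio. For a ratio $\kappa\ge 2.1$ they obtained $n^{1-O(1/\kappa)}$ nodes, with an upper bound of $O(\kappa n/\ln n)$. They singled out ratios $1+\eps$ close to $1$ as the more challenging case, and there they obtained
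\[
n^{\eps^2/(250\ln(1/\eps))}
\]
nodes. They left the gap as an open problem, and we know of no published improvement of this bound. A subgraph with $\Omega(n/\ln n)$ nodes appears in \cite[Lemma~5.7]{LP}, but with a ratio of order $\ln n$.

In this paper we solve the approximate problem by means of generalized KKT points. We show that, for every fixed $\eps>0$, the number of nodes that can be guaranteed with ratio $1+\eps$ lies between
\[
\Big(\frac{2\eps}{1+\eps}-o(1)\Big)\frac{n}{\ln n}
\qquad\text{and}\qquad
\big(2\ln(1+\eps)+o(1)\big)\frac{n}{\ln n}.
\]
The two constants agree to first order in $\eps$. When irregularity is measured by the error in the generalized KKT conditions, our bounds match exactly. If the degrees may differ by $\theta$ times their average, for a fixed $0<\theta\le1$, then the answer is $(2+o(1))\theta n/\ln n$. If they may differ by $k$, where $k/n^{1/3}\to\infty$ and $k/n\to0$, then it is $(1+o(1))\sqrt{2kn}$. For graphs of positive density, we also replace an exponentially small factor in \cite{AKS} with one that is linear in $\eps$ up to a logarithm.

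The argument of \cite{AKS} repeatedly passes to a denser subgraph, so the losses incurred at successive steps multiply. We let a weighting of the nodes move continuously towards higher density, and we choose its starting point by a fixed point theorem. The losses then add up. After fixing the notation and defining approximate generalized KKT points, we carry out this argument for an arbitrary symmetric matrix (Theorem~\ref{thm:flat}). We then round the resulting points to characteristic vectors by standard tools of discrepancy theory, and we derive the results above together with the examples showing that they are sharp.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $\Delta_n=\{x\in\R^n: x\ge0,\ \sum_i x_i=1\}$. For $x\in\R^n$ we set $\supp(x)=\{i:x_i\ne0\}$ and $\|x\|_\infty=\max_i|x_i|$. Asymptotic notation refers to $n\to\infty$.

Throughout, $G=(V,E)$ is a simple undirected graph on $V=[n]$, with adjacency matrix $A$ and independence number $\alpha(G)$. The set $N[i]$ consists of the node $i$ and its neighbors. Let $S\subseteq V$ be non-empty. Its \emph{characteristic vector} $x^S$ equals $1/|S|$ on $S$ and $0$ elsewhere. The number of neighbors of $i$ in $S$ is $d_S(i)$. The maximum, minimum and average degree of $G[S]$ are $d_{\max}(S)$, $d_{\min}(S)$ and $\bar d(S)$, and the \emph{spread} of $S$ is
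\[
\spr(S)=d_{\max}(S)-d_{\min}(S).
\]
The Motzkin-Straus theorem, applied to the complement of $G$, gives
\begin{equation}\label{eq:MS}
1/\alpha(G)\le f_1(x)\le1\qquad\text{for every }x\in\Delta_n.
\end{equation}

We use the inequalities of Chernoff and Hoeffding and the Lov\'asz local lemma, see \cite{AS}. We need the local lemma for finitely many events determined by independent random variables. If each event has probability at most $P$ and shares variables with at most $Q$ events, itself included, and if $ePQ\le1$, then with positive probability none of them occurs. We also use Spencer's theorem \cite{Spencer}: there is an absolute constant $K_1$ such that, given at most $h$ subsets of a set of at most $h$ points, the points can be given signs $\pm1$ whose sum over each subset has modulus at most $K_1\sqrt h$.

\section{Approximate Generalized KKT Points}\label{sec:approx}

A point $x\in\Delta_n$ is a generalized KKT point of Program~\eqref{eq:program} if and only if the entries of $(A+cI)x$ indexed by $\supp(x)$ are all equal \cite[Proposition~2]{BTP}. We measure the failure of this condition as follows.

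\begin{definition}
Let $M\in\R^{n\times n}$ be symmetric. The \emph{defect} of $x\in\Delta_n$ with respect to $M$ is
\[
\delta_M(x)=\max\{(Mx)_i-(Mx)_j: i,j\in\supp(x)\}.
\]
For $M=A+cI$ we write $\delta_c(x)$.
\end{definition}

Every node of the support counts in this definition, however small its weight. For characteristic vectors the defect has a direct meaning.

\begin{proposition}\label{prop:char}
For every non-empty $S\subseteq V$ and every $c\in\R$,
\[
\delta_c(x^S)=\frac{\spr(S)}{|S|},\qquad f_c(x^S)=\frac{\bar d(S)+c}{|S|}.
\]
\end{proposition}
\begin{proof}
For $i\in S$, the $i$-th entry of $(A+cI)x^S$ is $(d_S(i)+c)/|S|$.
\end{proof}

In particular, $\spr(S)\le\theta\bar d(S)$ says that $x^S$ satisfies the generalized KKT conditions of the Motzkin-Straus program up to a relative error $\theta$. We study three extremal functions.

\begin{definition}
Each of $\Nabs(n,k)$, $\Nrel(n,\theta)$ and $\Nratio(n,\eps)$ is the largest integer $s$ such that every graph with $n$ nodes has a set $S$ of at least $s$ nodes satisfying, respectively,
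\[
\spr(S)\le k,\qquad \spr(S)\le\theta\,\bar d(S),\qquad d_{\max}(S)\le(1+\eps)\,d_{\min}(S).
\]
\end{definition}

The last function is the one denoted by $f(n,1+\eps)$ in \cite{AKS}. Since $\bar d(S)\le d_{\max}(S)$, we have
\begin{equation}\label{eq:rel-ratio}
\spr(S)\le\frac{\eps}{1+\eps}\,\bar d(S)\quad\Longrightarrow\quad d_{\max}(S)\le(1+\eps)\,d_{\min}(S).
\end{equation}

Points of small defect are easy to find, since every vertex of $\Delta_n$ has defect zero. To obtain a large subgraph we need one whose coordinates are all small, and the next section provides it.

\section{Replicator Dynamics with a Threshold}\label{sec:dynamics}

In this section $M\in\R^{n\times n}$ is any symmetric matrix, $f(x)=x^\top Mx$, and $[a,b]$ is an interval containing $f(\Delta_n)$. We fix a Lipschitz function $\eta:[a,b]\to(0,\infty)$ and a continuous non-increasing function $\sigma:[a,b]\to(0,\infty)$. At a point of value $\lambda$, the number $\eta(\lambda)$ will be the defect we tolerate and $1/\sigma(\lambda)$ the largest coordinate we allow.

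For $x\in\Delta_n$ define
\[
r_{ij}(x)=\max\{0,\ (Mx)_i-(Mx)_j-\eta(f(x))\},\qquad
g_i(x)=\sum_{j=1}^n x_j\big(r_{ij}(x)-r_{ji}(x)\big),
\]
and consider the system
\begin{equation}\label{eq:ode}
\dot x_i=x_i\,g_i(x)\qquad\text{for every }i\in[n].
\end{equation}
This is an imitation dynamics in the sense of \cite{HS}. Mass moves from $j$ to $i$ only if the payoff of $i$ exceeds that of $j$ by more than the threshold. Setting $\eta=0$ would give $g_i(x)=(Mx)_i-f(x)$, which is the usual replicator dynamics.

Extend $\eta$ to $\R$ by constants. The right-hand side of Eq.~\eqref{eq:ode} is then locally Lipschitz on $\R^n$, its entries sum to zero, and solutions satisfy
\[
x_i(t)=x_i(0)\exp\int_0^t g_i(x(u))\,du.
\]
Hence a trajectory starting in $\Delta_n$ stays there for all $t\ge0$, and $x(t)$ is jointly continuous in $t$ and $x(0)$. For $T>0$ and the trajectory with $x(0)=z\in\Delta_n$, put
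\[
\rho_i^T(z)=\max_{0\le t\le T}\ \sigma\big(f(x(t))\big)\exp\int_0^t g_i(x(u))\,du.
\]
Each $\rho_i^T$ is positive and continuous on $\Delta_n$, and
\begin{equation}\label{eq:peak}
z_i\,\rho_i^T(z)=\max_{0\le t\le T}\ \sigma\big(f(x(t))\big)\,x_i(t).
\end{equation}
We call this number the \emph{peak} of the $i$-th coordinate. Because of the threshold, every unit of mass that moves raises $f$ by a definite amount. This bounds the sum of the peaks independently of $T$.

\begin{lemma}\label{lem:flow}
The following hold for the trajectories of Eq.~\eqref{eq:ode} in $\Delta_n$.
\begin{enumerate}[(a)]
\item The function $f(x(t))$ is non-decreasing in $t$.
\item For every $z\in\Delta_n$ and every $T>0$,
\[
\sum_{i=1}^n z_i\,\rho_i^T(z)\le\sigma(f(z))+\int_{f(z)}^b\frac{\sigma(\lambda)}{2\eta(\lambda)}\,d\lambda.
\]
\item Suppose a closed set $Z\subseteq\Delta_n$ contains, for every $T>0$, a piece of trajectory of duration $T$. Then some $x\in Z$ satisfies $\delta_M(x)\le\eta(f(x))$.
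\end{enumerate}
\end{lemma}
\begin{proof}
Set $J_i(x)=x_i\sum_j x_jr_{ij}(x)\ge0$ and $J=\sum_iJ_i$, and write $\lambda(t)=f(x(t))$.

(a): By the symmetry of $M$,
\begin{equation}\label{eq:lyapunov}
\dot\lambda=2\sum_i\dot x_i(Mx)_i=2\sum_{i,j}x_ix_jr_{ij}(x)\big((Mx)_i-(Mx)_j\big)\ge2\eta(\lambda)J(x)\ge0,
\end{equation}
because $(Mx)_i-(Mx)_j>\eta(\lambda)$ whenever $r_{ij}(x)>0$.

(b): Since $\dot x_i\le J_i(x)$, we have $x_i(t)\le z_i+\int_0^tJ_i(x(u))\,du$. By (a), $\sigma(\lambda(t))\le\sigma(\lambda(u))$ for $u\le t$. Thus Eq.~\eqref{eq:peak} gives
\[
z_i\,\rho_i^T(z)\le\sigma(\lambda(0))\,z_i+\int_0^T\sigma(\lambda(u))\,J_i(x(u))\,du.
\]
Sum over $i$, use $J\le\dot\lambda/(2\eta(\lambda))$ from Eq.~\eqref{eq:lyapunov}, and take $\lambda$ as the variable of integration.

(c): By Eq.~\eqref{eq:lyapunov}, $\int_0^TJ(x(u))\,du\le(b-a)/(2\min\eta)$ along every trajectory. Letting $T\to\infty$, we see that the continuous function $J$ has minimum $0$ on the compact set $Z$. Finally, $J(x)=0$ means that $r_{ij}(x)=0$ for all $i,j\in\supp(x)$.
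\end{proof}

A bound on the sum of the peaks does not prevent a single peak from being large. However, we are free to choose the starting point, and it can be chosen so that all the peaks are equal.

\begin{lemma}\label{lem:brouwer}
Let $\rho_1,\dots,\rho_m:\Delta_m\to(0,\infty)$ be continuous. Then there is $z\in\Delta_m$ such that $z_1\rho_1(z)=\dots=z_m\rho_m(z)$.
\end{lemma}
\begin{proof}
The map with $i$-th component $\rho_i(z)^{-1}/\sum_j\rho_j(z)^{-1}$ sends $\Delta_m$ continuously to itself. By Brouwer's theorem it has a fixed point, which has the required property.
\end{proof}

\begin{theorem}\label{thm:flat}
Suppose that
\begin{equation}\label{eq:budget}
\sigma(a)+\int_a^b\frac{\sigma(\lambda)}{2\eta(\lambda)}\,d\lambda\le n.
\end{equation}
Then there is $x\in\Delta_n$ such that $\delta_M(x)\le\eta(f(x))$ and $\|x\|_\infty\le1/\sigma(f(x))$.
\end{theorem}
\begin{proof}
Fix $T>0$. Lemma~\ref{lem:brouwer} gives $z\in\Delta_n$ for which the $n$ peaks $z_i\rho_i^T(z)$ coincide. Their sum is at most $n$ by Lemma~\ref{lem:flow}(b) and Eq.~\eqref{eq:budget}, so each is at most $1$. By Eq.~\eqref{eq:peak}, the trajectory starting at $z$ stays up to time $T$ in the closed set
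\[
Z=\{x\in\Delta_n:\sigma(f(x))\,\|x\|_\infty\le1\}.
\]
This set does not depend on $T$, so Lemma~\ref{lem:flow}(c) applies.
\end{proof}

\begin{corollary}\label{cor:flat}
For every number $\eta>0$ there is $x\in\Delta_n$ such that
\[
\delta_M(x)\le\eta\qquad\text{and}\qquad\|x\|_\infty\le\frac1n\Big(1+\frac{b-a}{2\eta}\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:flat} to constant functions, with equality in Eq.~\eqref{eq:budget}.
\end{proof}

The constants in Corollary~\ref{cor:flat} cannot be improved. Let $t_1,\dots,t_n$ take each of the values $0,1/q,2/q,\dots,1$ exactly $n/(q+1)$ times, and let $M_{ij}=(t_i+t_j)/2$, so that $f(\Delta_n)=[0,1]$. Then $(Mx)_i-(Mx)_j=(t_i-t_j)/2$. Hence a point of defect less than $1/(2q)$ has at most $n/(q+1)$ non-zero coordinates, and one of them is at least $(q+1)/n$. This is the limit of the bound as $\eta$ increases to $1/(2q)$.

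\section{Characteristic Vectors}\label{sec:rounding}

From now on $M=A+I$. If $\|x\|_\infty\le1/s$, then $w=sx$ lies in $[0,1]^n$ and can be viewed as a fractional set of $s$ nodes. We turn it into a set by removing one binary digit at a time, a standard device of discrepancy theory, see \cite{LSV}.

\begin{lemma}\label{lem:round}
There is an absolute constant $K\ge3$ with the following property. Let $w\in[0,1]^n$ be non-zero, and set $s=\sum_iw_i$, $y=Mw$, $\mu=w^\top y/s$ and $D=\max_{i\in\supp(w)}y_i$.
\begin{enumerate}[(a)]
\item If $D\ge K$, then some $S\subseteq\supp(w)$ with $|S|\ge s$ satisfies
\[
|d_S(i)-y_i|\le K\sqrt{D\ln D}\quad\text{for every }i\in S,\qquad \bar d(S)\ge\mu-K\sqrt{D\ln D}.
\]
\item If $s\ge K$, then some $S\subseteq\supp(w)$ with $|S|\ge s$ satisfies $|d_S(i)-y_i|\le K\sqrt s$ for every $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $r$ with $2^r\ge n$, and obtain $w^r$ by rounding every entry of $w$ up to a multiple of $2^{-r}$. The support is unchanged, and the sum of the entries over any set grows by at most $1$. For $j=r,r-1,\dots,1$, let $W_j=\supp(w^j)$ and $U_j=\{i:2^jw^j_i\text{ is odd}\}$. We choose a vector $\chi^j$ with entries $\pm1$ on $U_j$ and $0$ elsewhere, and we put
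\[
w^{j-1}=w^j+2^{-j}\chi^j.
\]
The entries of $w^{j-1}$ are multiples of $2^{-(j-1)}$ in $[0,1]$, and its support is contained in $W_j$. Hence $w^0$ is the $0/1$ indicator of a set $S$ contained in every $W_j$, and $(Mw^0)_i=d_S(i)+1$ for $i\in S$. It remains to choose the signs.

(a): Put $h_j=2^{j+1}D$. We shall arrange that
\begin{equation}\label{eq:step}
|(M\chi^j)_i|\le4\sqrt{h_j\ln h_j}\qquad\text{for every }i\in W_j.
\end{equation}
The total error at a surviving node is then at most
\[
1+\sum_{j\ge1}2^{-j}\cdot4\sqrt{h_j\ln h_j}\le K_0\sqrt{D\ln D},
\]
where $K_0$ is an absolute constant. Take $K\ge K_0+4$ so large that the right-hand side is at most $D$ whenever $D\ge K$.

Suppose Eq.~\eqref{eq:step} holds at all the steps preceding step $j$. Then $(Mw^j)_i\le2D$ for $i\in W_j$. The non-zero entries of $w^j$ are at least $2^{-j}$, so
\begin{equation}\label{eq:local}
|N[i]\cap W_j|\le h_j\qquad\text{for every }i\in W_j.
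\end{equation}
List $U_j$ in non-decreasing order of $y_i$ and split the list into consecutive pairs. If a node is left over, give it the sign $+1$. Give opposite signs to the two nodes of each pair, choosing between the two possibilities uniformly and independently. For $i\in W_j$, the number $(M\chi^j)_i$ is a sum of at most $h_j$ independent uniform signs, plus possibly $1$. By Hoeffding's inequality, its modulus exceeds $3\sqrt{h_j\ln h_j}+1$ with probability at most $2h_j^{-9/2}$. By Eq.~\eqref{eq:local}, each of these events involves at most $h_j$ pairs, and each pair is involved in at most $2h_j$ events. Since $e\cdot2h_j^{-9/2}\cdot2h_j^2\le1$, the local lemma yields Eq.~\eqref{eq:step}.

We conclude that $|d_S(i)-y_i|\le K_0\sqrt{D\ln D}+1$ on $S$. Moreover, $\sum_i\chi^j_i\in\{0,1\}$ at every step. Also $y^\top\chi^j\ge-D$, because the differences of $y$ within the consecutive pairs sum to at most $D$. Hence $s\le|S|\le s+2$ and $\sum_{i\in S}y_i\ge\mu s-D$. As $\mu\le D\le s$, the average of $y$ on $S$ is at least $(\mu s-D)/(s+2)\ge\mu-3$. Therefore $\bar d(S)\ge\mu-4-K_0\sqrt{D\ln D}$, as required.

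(b): This time we arrange that
\begin{equation}\label{eq:step-b}
|(M\chi^j)_i|\le K_1\sqrt{2^{j+2}s}\quad\text{for every }i\in W_j,\qquad 0\le\sum_i\chi^j_i\le K_1\sqrt{2^{j+2}s}.
\end{equation}
The total error, at a surviving node or in the sum of all entries, is then at most $K_2\sqrt s$ for an absolute constant $K_2$. Enlarge $K$ so that $K\ge(K_2+1)^2$, which makes this error at most $s$. If Eq.~\eqref{eq:step-b} holds at all the steps preceding step $j$, then $\sum_iw^j_i\le2s$, so $|W_j|\le2^{j+1}s$. Apply Spencer's theorem to the set $U_j$ and the sets $N[i]\cap U_j$ with $i\in W_j$, and reverse all the signs if their sum is negative. This gives Eq.~\eqref{eq:step-b} at step $j$. In the end $|S|\ge s$ and $|d_S(i)-y_i|\le K_2\sqrt s+1$ on $S$.
\end{proof}

Thus a bound on the relative defect survives rounding, provided the weighted degrees are large.

\begin{lemma}\label{lem:round-rel}
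There is an absolute constant $C\ge2$ with the following property. Let $0<\gamma<\theta\le1$ and put $d(\gamma)=C\gamma^{-2}\ln(2/\gamma)$. Suppose $x\in\Delta_n$ and $s>0$ satisfy
\[
\delta_1(x)\le(\theta-\gamma)f_1(x),\qquad\|x\|_\infty\le1/s,\qquad sf_1(x)\ge d(\gamma).
\]
Then some $S\subseteq V$ satisfies $|S|\ge s$ and $\spr(S)\le\theta\bar d(S)$.
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:round} with $w=sx$. Then $\mu=sf_1(x)$ is a weighted average of the entries of $y$ on $\supp(w)$, and these entries differ by at most $(\theta-\gamma)\mu$. Hence $\mu\le D\le2\mu$. If $C$ is large enough, then $\mu\ge d(\gamma)$ implies both $D\ge K$ and $\xi:=K\sqrt{D\ln D}\le\gamma\mu/3$. The set given by Lemma~\ref{lem:round}(a) satisfies
\[
\spr(S)\le(\theta-\gamma)\mu+2\xi\le\theta\mu-\xi\le\theta(\mu-\xi)\le\theta\bar d(S).\qedhere
\]
\end{proof}

\section{Application to Nearly Regular Subgraphs}\label{sec:main}

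We begin with the relative tolerance. The upper bounds in this section use random graphs with unequal edge probabilities, following the treatment of exact regularity in \cite{AKS}, where the probabilities have the form $p_ip_j$, and in \cite{DM}, where probabilities of the form $(p_i+p_j)/2$ appear.

\begin{theorem}\label{thm:rel}
The function $\Nrel$ satisfies the following.
\begin{enumerate}[(a)]
\item For every $n$ and all $0<\gamma<\theta\le1$, with $d(\gamma)$ as in Lemma~\ref{lem:round-rel},
\[
\Nrel(n,\theta)\ge\frac{2(\theta-\gamma)\,n}{\ln n+5d(\gamma)}.
\]
\item Uniformly for $(\ln n)^{-1/3}\le\theta\le1$,
\[
\Nrel(n,\theta)=(2+o(1))\,\frac{\theta n}{\ln n}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a): Write $\tau=\theta-\gamma$, $d=d(\gamma)\ge1$ and $s=2\tau n/(\ln n+5d)\le n$. An independent set has spread $0$, so we may assume $\alpha(G)<s$. Then $s>1$, and $f_1(\Delta_n)\subseteq[1/s,1]$ by Eq.~\eqref{eq:MS}. On this interval define
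\[
\eta(\lambda)=\tau\lambda,\qquad\sigma(\lambda)=s+\frac d\lambda.
\]
The left-hand side of Eq.~\eqref{eq:budget} equals
\[
s(1+d)+\frac{s\ln s+d(s-1)}{2\tau}\le\frac{s}{2\tau}(\ln n+5d)=n.
\]
Theorem~\ref{thm:flat} gives a point $x$, of value $\lambda=f_1(x)$, with $\delta_1(x)\le\tau\lambda$ and $\|x\|_\infty\le1/\sigma(\lambda)$. Since $\sigma(\lambda)\lambda\ge d$, Lemma~\ref{lem:round-rel} applies with $\sigma(\lambda)$ in place of $s$. It gives a suitable set with at least $\sigma(\lambda)\ge s$ nodes.

(b): For the lower bound, take $\gamma=(\ln n)^{-2/5}$ in (a). Then $\gamma=o(\theta)$ and $d(\gamma)=o(\ln n)$.

For the upper bound, let $n$ be large and set
\[
L=\tfrac12\ln n-4\ln\ln n,\qquad p_i=e^{-iL/n},\qquad m=\lceil n/\ln^2n\rceil,\qquad\zeta=1/\ln n.
\]
Write $p(X)=\sum_{i\in X}p_i$. Join distinct nodes $i$ and $j$ with probability $p_ip_j$, independently. Let $X\subseteq S\subseteq V$ with $|X|\ge m$, so that $p(S)\ge p(X)\ge me^{-L}\ge\sqrt n\ln^2n$. The quantity $\sum_{i\in X}d_S(i)$ is a sum of independent variables with values in $[0,2]$, and its mean is
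\[
p(X)p(S)-\sum_{i\in X}p_i^2=(1-o(\zeta))\,p(X)p(S).
\]
Since $p(X)p(S)\ge n\ln^4n$, Chernoff's inequality shows that
\begin{equation}\label{eq:mixing}
(1-\zeta)\,p(X)p(S)\le\sum_{i\in X}d_S(i)\le(1+\zeta)\,p(X)p(S)
\end{equation}
fails with probability $\exp(-\Omega(n\ln^2n))$. There are at most $3^n$ pairs $(X,S)$, so we can fix a graph in which Eq.~\eqref{eq:mixing} holds for all of them.

Consider a set $S$ with $s\ge2m$ nodes. Let $X$ and $Y$ consist of its $m$ smallest and its $m$ largest elements. Put $u=p(X)/m$, $v=p(Y)/m$ and $\bar p=p(S)/s$, so that $v\le\bar p\le u$. Applying Eq.~\eqref{eq:mixing} to the subsets $X$, $Y$ and $S$ gives
\begin{equation}\label{eq:degrees}
d_{\max}(S)\ge(1-\zeta)\,u\,p(S),\qquad d_{\min}(S)\le(1+\zeta)\,v\,p(S),\qquad\bar d(S)\le(1+\zeta)\,\bar p\,p(S).
\end{equation}
If $\spr(S)\le\theta\bar d(S)$, it follows that $u-v\le(\theta+O(\zeta))\bar p$. On the other hand,
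\[
p\big(S\setminus(X\cup Y)\big)\le\int_{\max X}^{\min Y}e^{-tL/n}\,dt=\frac nL\,(p_{\max X}-p_{\min Y})\le\frac nL\,(u-v).
\]
Adding $p(X)+p(Y)=2mv+m(u-v)$, we obtain $s\bar p\le2m\bar p+(m+n/L)(u-v)$. Therefore
\[
s\le2m+(m+n/L)\,(\theta+O(\zeta))=(2+o(1))\,\frac{\theta n}{\ln n}.\qedhere
\]
\end{proof}

We can now determine the order of magnitude in the problem of Alon, Krivelevich and Sudakov for every fixed ratio greater than $1$.

\begin{corollary}\label{cor:AKS}
Let $\eps=\eps(n)$ be bounded and satisfy $\eps\ge(\ln n)^{-1/3}$ for large $n$. Then
\[
(2-o(1))\,\frac{\eps}{1+\eps}\,\frac n{\ln n}\le\Nratio(n,\eps)\le(2+o(1))\ln(1+\eps)\,\frac n{\ln n}.
\]
In particular, $\Nratio(n,\eps)=\Theta(n/\ln n)$ for every fixed $\eps>0$. If $\eps\to0$ in the stated range, then $\Nratio(n,\eps)=(2+o(1))\eps n/\ln n$.
\end{corollary}
\begin{proof}
The lower bound follows from Eq.~\eqref{eq:rel-ratio} and Theorem~\ref{thm:rel}(a), with $\theta=\eps/(1+\eps)$ and $\gamma=(\ln n)^{-2/5}$.

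For the upper bound, use the graph and the notation of the previous proof. The $l$-th element of $Y$ exceeds the $l$-th element of $X$ by at least $s-m$, so $u/v\ge e^{(s-m)L/n}$. If $d_{\max}(S)\le(1+\eps)d_{\min}(S)$, then Eq.~\eqref{eq:degrees} gives $u/v\le(1+\eps)(1+\zeta)/(1-\zeta)$. Hence $s\le m+(\ln(1+\eps)+O(\zeta))\,n/L$.
\end{proof}

Theorem~\ref{thm:rel}(a) also covers much smaller tolerances. With $\theta=\eps/2$ and $\gamma=\eps/4$, it shows that the ratio $1+n^{-\beta}$ can be achieved on $\Omega(n^{1-3\beta}/\ln n)$ nodes, for every fixed $0<\beta<1/3$.

We turn to the absolute tolerance.

\begin{theorem}\label{thm:abs}
Let $K$ be the constant of Lemma~\ref{lem:round}.
\begin{enumerate}[(a)]
\item If $K\le s<n$, then every graph with $n$ nodes has a set $S$ with $|S|\ge s$ and
\[
\spr(S)\le\frac{s^2}{2(n-s)}+2K\sqrt s.
\]
\item Fix $0<\zeta\le1/10$. For large $n$ there is a graph with $n$ nodes and $(1/4+o(1))n^2$ edges in which every set $S$ with $|S|\ge9n^{2/3}/\zeta$ satisfies
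\[
\spr(S)\ge(1-3\zeta)\,\frac{|S|^2}{2n}.
\]
\item If $k/n^{1/3}\to\infty$ and $k/n\to0$, then $\Nabs(n,k)=(1+o(1))\sqrt{2kn}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a): Apply Corollary~\ref{cor:flat} with $[a,b]=[0,1]$ and $\eta=s/(2(n-s))$. It gives a point with $\delta_1(x)\le\eta$ and $\|x\|_\infty\le1/s$. For $w=sx$, the entries of $Mw$ on $\supp(w)$ differ by at most $s\eta$. Now apply Lemma~\ref{lem:round}(b).

(b): Join distinct nodes $i$ and $j$ with probability $(i+j)/(2n)$, independently. With probability $1-o(1)$ there are $(1/4+o(1))n^2$ edges. Consider a set $S$ with $s\ge9n^{2/3}/\zeta$ nodes, and let $m=\lfloor\zeta s\rfloor\ge\zeta s/2$. Let $X$ and $Y$ consist of the $m$ smallest and the $m$ largest elements of $S$, and set
\[
h=\frac1m\Big(\sum_{i\in Y}i-\sum_{i\in X}i\Big),\qquad\ell=\lceil h/s\rceil,\qquad H=\sum_{i\in Y}d_S(i)-\sum_{i\in X}d_S(i).
\]
We have $h\ge s-m\ge(1-\zeta)s$, and consequently $h\ge\ell s/2$. For $i\in S$, the mean of $d_S(i)$ is $\big((s-2)i+\sum_{j\in S}j\big)/(2n)$, so $\mathbb E H=mh(s-2)/(2n)$.

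Call $S$ \emph{bad} if $H<\mathbb EH-\zeta mhs/(2n)$. If $S$ is not bad, then
\[
\spr(S)\ge\frac Hm\ge(1-2\zeta)\,\frac{hs}{2n}\ge(1-3\zeta)\,\frac{s^2}{2n}.
\]
So it suffices to show that, with probability $1-o(1)$, no set is bad. The variable $H$ is a linear combination of at most $2ms$ edge indicators, with coefficients of modulus at most $2$. By Hoeffding's inequality, $S$ is bad with probability at most
\[
\exp\Big(-\frac{\zeta^2mh^2s}{16n^2}\Big)\le\exp\Big(-\frac{\zeta^3\ell^2s^4}{128n^2}\Big)\le e^{-5\ell s}.
\]

We now count the sets with given $s$ and $\ell$. Let $i_0=\max X$. The numbers $|i-i_0|$ sum to $mh$ over $X\cup Y$, and they are at most $h$ on the rest of $S$. Hence $\sum_{i\in S}|i-i_0|\le sh\le\ell s^2$, that is,
\[
e^s\prod_{i\in S}e^{-|i-i_0|/(\ell s)}\ge1.
\]
Summing the left-hand side over all $i_0\in[n]$ and all $s$-subsets of $[n]$, we find that the number of such sets is at most
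\[
\frac{ne^s}{s!}\Big(\sum_{j\in\mathbb Z}e^{-|j|/(\ell s)}\Big)^s\le\frac{ne^s(3\ell s)^s}{s!}\le n(3e^2\ell)^s\le ne^{4\ell s}.
\]
Thus a bad set exists with probability at most $\sum_{s\ge n^{2/3}}\sum_{\ell\ge1}ne^{-\ell s}=o(1)$.

(c): Fix $\zeta$ as in (b) and put $s=(1-\zeta)\sqrt{2kn}$. The hypotheses give $s=o(n)$ and $\sqrt s=o(k)$. The bound in (a) is therefore $((1-\zeta)^2+o(1))k$, so $\Nabs(n,k)\ge s$ for large $n$. The hypotheses also give $n^{2/3}=o(\sqrt{kn})$, so (b) shows that $\Nabs(n,k)\le\sqrt{2kn/(1-3\zeta)}$ for large $n$. Let $\zeta\to0$.
\end{proof}

\section{Application to Dense Graphs}\label{sec:dense}

For small $\eps$, it is shown in \cite[Theorem~1.2]{AKS} that a large graph of density at least $p$ has an induced subgraph with degree ratio at most $1+\eps$ on
\[
\tfrac12\,(\eps/6)^{144\,\eps^{-2}\ln(1/p)}\,n
\]
nodes. Theorem~\ref{thm:flat} does not directly give a linear number of nodes, because the trajectory it selects may start in a very sparse part of $G$. We avoid this by applying Lemma~\ref{lem:brouwer} to weightings of the edges.

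\begin{theorem}\label{thm:dense}
There is an absolute constant $C'$ with the following property. Fix $0<\eps,p\le1$ and let $n$ be sufficiently large. Then every graph with $n$ nodes and at least $pn^2/2$ edges has a set $S$ such that
\[
d_{\max}(S)\le(1+\eps)\,d_{\min}(S)\qquad\text{and}\qquad|S|\ge\frac{\eps p\,n}{C'\ln(2/(\eps p))}.
\]
\end{theorem}
\begin{proof}
Put $\tau=\eps/4$. Consider Eq.~\eqref{eq:ode} with $M=A+I$, $[a,b]=[1/n,1]$, $\eta(\lambda)=\tau\lambda$ and $\sigma=1$, and fix $T>0$. To a probability vector $\pi=(\pi_{ij})$ on $E$ associate the point $z\in\Delta_n$ with $z_i=\frac12\sum_{j:\{i,j\}\in E}\pi_{ij}$, and write $\rho_i=\rho_i^T(z)\ge1$. By Lemma~\ref{lem:brouwer}, we can choose $\pi$ so that $\pi_{ij}(\rho_i+\rho_j)$ has the same value $\nu$ on every edge.

The sum of the peaks is $\Lambda=\sum_iz_i\rho_i=\nu|E|/2$, so $\nu\le4\Lambda/(pn^2)$. Since $\pi_{ij}\rho_i\le\nu$, each peak satisfies
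\begin{equation}\label{eq:dense-peak}
z_i\rho_i\le\frac{n\nu}2\le\frac{2\Lambda}{pn}.
\end{equation}
The nodes with $z_i<1/(4n)$ have total $z$-weight at most $1/4$, so the edges meeting them have total $\pi$-weight at most $1/2$. Every edge has weight at most $\nu/2$. Hence at least $1/\nu$ edges have $z_i\ge1/(4n)$ at both ends, and
\begin{equation}\label{eq:dense-value}
f_1(z)\ge\frac{2}{16n^2\nu}\ge\frac p{32\Lambda}.
\end{equation}
Lemma~\ref{lem:flow}(b) and the inequality $\ln(\tau\Lambda)\le\tau\Lambda$ now give
\[
\Lambda\le1+\frac1{2\tau}\ln\frac{32\Lambda}p\le1+\frac\Lambda2+\frac1{2\tau}\ln\frac{32}{\tau p}.
\]
Thus $\Lambda\le\Lambda_0:=2+\tau^{-1}\ln(32/(\tau p))$.

Put $s=pn/(2\Lambda_0)$. By Eqs.~\eqref{eq:dense-peak} and \eqref{eq:dense-value} and Lemma~\ref{lem:flow}(a), the trajectory starting at $z$ stays up to time $T$ in the closed set
\[
Z=\{x\in\Delta_n:\|x\|_\infty\le1/s,\ f_1(x)\ge p/(32\Lambda_0)\},
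\]
which does not depend on $T$. By Lemma~\ref{lem:flow}(c), some $x\in Z$ has $\delta_1(x)\le\tau f_1(x)$. For large $n$ we also have $sf_1(x)\ge d(\tau)$. Lemma~\ref{lem:round-rel}, with $\gamma=\tau$ and $\theta=2\tau$, gives a set $S$ with $|S|\ge s$ and $\spr(S)\le\frac\eps2\bar d(S)$. Since $\eps/2\le\eps/(1+\eps)$, Eq.~\eqref{eq:rel-ratio} completes the proof.
\end{proof}

For fixed $p<1/2$, the dependence on $\eps$ is optimal up to the logarithm. Indeed, a set with degree ratio at most $1+\eps$ has spread at most $\eps|S|$. In the graph of Theorem~\ref{thm:abs}(b), such a set has at most $3\eps n$ nodes once $n$ is large.

\section{Conclusion}

We proved that every standard quadratic program has an approximate generalized KKT point with uniformly small coordinates. For the Motzkin-Straus program, rounding these points yields nearly regular induced subgraphs whose order is asymptotically the best possible in the worst case. In this sense, generalized KKT points do carry the structural information that \cite{BTP} set out to find.

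Several questions remain. Our results do not settle the problem of Erd\H{o}s, Fajtlowicz and Staton on exactly regular subgraphs, nor do they determine $\Nabs(n,k)$ for $k=o(n^{1/3})$. In the lower bound, this restriction comes only from rounding. For every fixed $k>0$, Corollary~\ref{cor:flat} gives a fractional set of $(1-o(1))\sqrt{2kn}$ nodes whose weighted degrees differ by at most $k$, which is the same order as the upper bound of \cite{DM} for regular subgraphs. It is therefore natural to ask whether $\Nabs(n,k)=\Theta(\sqrt{(k+1)n})$ for all $0\le k\le n$. For a fixed ratio $1+\eps$, the leading constant in Corollary~\ref{cor:AKS} also remains to be found. Finally, our starting point comes from Brouwer's theorem, and we do not know whether subgraphs of the guaranteed order can be found in polynomial time.

\end{document}
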